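\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\begin{document}

\title{Invariance with finitely many control values for discrete-time linear systems on Lie groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a discrete-time linear system with $N$ control values on a connected Lie group, and let $2^{h}$ be the product of the moduli of its unstable eigenvalues. If the stable subgroup is closed, a set of positive Haar measure can be kept bounded only if $N\geq2^{h}$. We prove a converse. Let $d$ be the number of unstable eigenvalues, let $d'$ of them have modulus at most $2$, and assume $N>\max\{2^{h},2d+1,4^{d'}\}$. Then for every expanding automorphism and almost every choice of the control translations, a static feedback keeps a compact set with nonempty interior robustly invariant. A condition exponential in $d'$ cannot be omitted. Invariance extends to all connected Lie groups if the translations are chosen in the unstable subgroup and the neutral part of the automorphism is diagonalizable. In $\R^{d}$, $d\geq3$, we obtain the case of equal matrices of a conjecture of Feng and Feng on interior points of self-affine sets.
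\end{abstract}

\textbf{MSC\ 2020.} 93C55, 28A80, 22E25, 94A17

\section{Introduction}

Topological feedback entropy, due to Nair, Evans, Mareels and Moran \cite{NEMM}, and invariance entropy, due to Colonius and Kawan \cite{CK}, measure the information needed to keep a control system in a given set. Colonius, Cossich and Santana \cite{CCS} studied this problem for linear systems
\[
\Sigma\ :\ g_{k+1}=b_{u_{k}}\,f_{0}(g_{k}),\qquad u_{k}\in U,
\]
on a connected Lie group $G$, where $f_{0}$ is an automorphism and the \emph{control translations} $b_{a}$, $a\in U$, are elements of $G$. Suppose that the stable subgroup is closed and that every point of a compact set $K$ of positive Haar measure can be kept in a compact set $Q$. They proved that the outer invariance entropy of $(K,Q)$ is then
\[
h=\sum_{|\lambda|>1}\log_{2}|\lambda|,
\]
where $\lambda$ runs through the eigenvalues of $(Df_{0})_{e}$ with multiplicity.

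Their theorem assumes that such a pair $(K,Q)$ exists. If $U$ has $N$ elements, it shows that this forces $N\geq2^{h}$. We ask whether $N>2^{h}$ is enough. The usual data-rate theorems do not answer this, since they bound the number of transmitted symbols and let the controller turn them into many different actions. For example, the scheme of Kostina, Peres, Ranade and Sellke \cite{KPRS} uses the optimal number of symbols, but interprets them according to the past. Here the actuator itself has only $N$ positions.

For expanding $f_{0}$, the states that can be kept bounded form a self-affine set with overlaps in a nilpotent group, and the question is whether this set has interior points. In $\R^{d}$, consider maps $x\mapsto T_{a}x+g_{a}$ with invertible $T_{a}$ and $\|T_{a}\|<1/2$. Following Falconer \cite{Fal} and Solomyak \cite{Sol}, Jordan, Pollicott and Simon \cite{JPS} showed that their attractor has positive measure for almost all translations if $\sum|\det T_{a}|>1$. Positive measure does not imply interior points \cite{CJPPS}. Feng and Feng \cite{FF}, the work closest to ours, obtained interior points for commuting matrices with $\sum|\det T_{a}|^{2}>1$. In our notation this is $N>2^{2h}$, twice the data rate. They conjectured that $\sum|\det T_{a}|>1$ suffices. Hare and Sidorov \cite{HS} gave a sufficient condition for two maps with determinant close to one. For nilpotent groups there are self-similar tiles built from lattices, cf.\ Strichartz \cite{Str} and Gelbrich \cite{Gel}, and dimension results, cf.\ Balogh, Tyson and Warhurst \cite{BTW}.

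Let $d\geq1$ be the number of eigenvalues with $|\lambda|>1$ and $d'$ the number with $1<|\lambda|\leq2$. Our main result, Theorem \ref{main}, assumes
\begin{equation}
N>\max\{2^{h},\ 2d+1,\ 4^{d'}\}. \label{H}
\end{equation}
It states that for \emph{every} expanding automorphism, and for an open set of full measure of control translations, a static feedback maps some compact set into its own interior. This is impossible for $N\leq2^{h}$. Jordan blocks and the resonances between eigenvalues that occur on nonabelian groups are allowed. If $d\geq3$ and $d'=0$, then (\ref{H}) is just $N>2^{h}$. This gives the conjecture of Feng and Feng for equal matrices in dimension $d\geq3$. Example \ref{golden} shows that the base $4$ in (\ref{H}) cannot be replaced by the golden ratio.

On a general connected Lie group we obtain a compact controlled invariant set with nonempty interior, provided that the translations are chosen in the unstable subgroup and that $(Df_{0})_{e}$ has no nontrivial Jordan blocks on the unit circle. If moreover the stable subgroup is closed and $2^{h}$ is a noninteger exceeding the other two terms in (\ref{H}), the least possible number of control values is exactly $\lceil2^{h}\rceil$. In all these statements the translations vary in the whole unstable subgroup. Underactuated systems are not treated.

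Section \ref{S2} introduces the systems and suitable coordinates. In Section \ref{S3} we study the control sequences that keep one given state bounded. The key point is a rigidity statement: their weighted letter counts vary in at least $N-d-1$ directions, however small $N-2^{h}$ is. Section \ref{S4} converts this into cancellation and constructs a measure with continuous density. Section \ref{S5} contains the main theorem, its consequences and examples.

\section{Linear systems with finite control range\label{S2}}

In this section we fix the terminology, record the necessary conditions, and describe the states that can be kept bounded.

Let $U$ be a set with $N$ elements, $0\in U$, and let $\mathcal{U}=U^{\mathbb{N}_{0}}$ with the shift $\theta$. As in \cite{CCS}, the system $\Sigma$ is given by maps $f_{a}(g)=b_{a}f_{0}(g)$, $a\in U$, with $b_{0}=e$. Write $\g=\g^{+}\oplus\g^{0}\oplus\g^{-}$ for the splitting of the Lie algebra according to $|\lambda|>1$, $|\lambda|=1$ and $|\lambda|<1$. The connected subgroups $G^{+}$ and $G^{-}$ corresponding to $\g^{+}$ and $\g^{-}$ are the unstable and the stable subgroup. We call $f_{0}$ \emph{expanding} if $G=G^{+}$. A pair $(K,Q)$ is \emph{admissible} if $K$ is compact and every point of $K$ has a trajectory that stays in $Q$.

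We use two results of \cite[Sections 4 and 5]{CCS}. First, the Lie group $G^{+}$ is nilpotent and simply connected. Second, if $G^{-}$ is closed and $(K,Q)$ is admissible with $Q$ compact and $K$ of positive Haar measure, then the outer invariance entropy of $(K,Q)$ equals $h$. In particular, $h$ is a lower bound for the exponential growth rate of the number of control sequences needed to keep $K$ in $Q$ for $n$ steps.

\begin{definition}
A nonempty compact set $Q$ is controlled invariant if for every $g\in Q$ there is $a\in U$ with $f_{a}(g)\in Q$. It is strongly invariant if for every $g\in Q$ there is $a\in U$ with $f_{a}(g)\in\mathrm{int}\,Q$.
\end{definition}

The second notion follows \cite{NEMM}. For a strongly invariant set, the continuous function $\max_{a}\mathrm{dist}(f_{a}(g),G\setminus Q)$ has a positive minimum on $Q$. A feedback $Q\rightarrow U$ that selects a maximizing value therefore keeps $Q$ invariant under all sufficiently small perturbations of the maps $f_{a}$.

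\begin{proposition}
\label{necessary}(i) If $G^{-}$ is closed and there is an admissible pair $(K,Q)$ with $Q$ compact and $K$ of positive Haar measure, then $N\geq2^{h}$.

(ii) If $f_{0}$ is expanding and there is a strongly invariant set, then $N>2^{h}$.
\end{proposition}

\begin{proof}
(i) There are only $N^{n}$ control sequences of length $n$.

(ii) There is a compact set $Q'\subset\mathrm{int}\,Q$ with $f_{0}(Q)\subset\bigcup_{a}b_{a}^{-1}Q'$. The open set $\mathrm{int}\,Q\setminus Q'$ is nonempty, since $G$ is connected and not compact. Denoting Haar measure by $|\cdot|$, we get $2^{h}|Q|\leq N|Q'|<N|Q|$.
\end{proof}

\medskip
From now on until the end of Section \ref{S4}, \emph{$f_{0}$ is expanding and (\ref{H}) holds}. We identify $G$ with $\g$ by the exponential map. Then multiplication is polynomial, Lebesgue measure is a two-sided Haar measure, and $\alpha:=f_{0}^{-1}$ is linear with
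\[
J:=|\det\alpha|=2^{-h},\qquad NJ>1.
\]

Filter $\g$ by the sums of the generalized eigenspaces of $\alpha$ with eigenvalues of modulus at most a given number. Refine this filtration to a chain of $\alpha$-invariant subspaces
\[
\g=\fa_{1}\supset\fa_{2}\supset\dots\supset\fa_{r+1}=\{0\}
\]
with irreducible quotients. Then $\fa_{i}/\fa_{i+1}$ can be identified with a field $\K_{i}$ on which $\alpha$ acts as multiplication by an eigenvalue $z_{i}$. Here $\K_{i}=\R$ if $z_{i}$ is real, $\K_{i}=\mathbb{C}$ otherwise, and $1>|z_{1}|\geq\dots\geq|z_{r}|$. Brackets multiply eigenvalues, hence $[\g,\fa_{i}]\subset\fa_{i+1}$.

Choosing complements, we get coordinates $x=(x_{1},\dots,x_{r})$ with $x_{i}\in\K_{i}$. We put $d_{i}=\dim_{\R}\K_{i}$ and $\|x\|^{2}=\sum|x_{i}|^{2}$. These coordinates are triangular:
\begin{equation}
(xy)_{i}=x_{i}+y_{i}+\cdots,\qquad(\alpha x)_{i}=z_{i}x_{i}+\cdots, \label{tri}
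\end{equation}
where the omitted terms depend only on coordinates of index less than $i$. Furthermore,
\begin{equation}
\|\alpha^{n}|_{\fa_{i}}\|\leq C(n+1)^{d}|z_{i}|^{n}. \label{growth}
\end{equation}
Distances refer to the left invariant Riemannian metric defined by $\|\cdot\|$, and $B_{s}$ is the closed ball of radius $s$ around $e$. Note that $\mathrm{dist}(e,x)\leq\|x\|$.

For a parameter $t=(g_{a})_{a\in U}\in G^{N}$ put $T_{a}(x)=g_{a}\alpha(x)$. For a word $w$ of length $n$ write
\[
T_{w}(x)=T_{w_{0}}\circ\dots\circ T_{w_{n-1}}(x)=g_{w}\alpha^{n}(x),\qquad g_{w}=g_{w}(t).
\]
Let $u|n$ be the first $n$ letters of $u\in\mathcal{U}$. Since $\mathrm{dist}(g_{u|n},g_{u|n+1})\leq\|\alpha^{n}g_{u_{n}}\|$, the limit
\[
S_{t}(u)=\lim_{n\rightarrow\infty}g_{u|n}
\]
exists, uniformly in $u$ and locally uniformly in $t$. It satisfies $S_{t}(u)=T_{u|n}(S_{t}(\theta^{n}u))$. We denote the compact set $S_{t}(\mathcal{U})$ by $\Lambda_{t}$.

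If $g_{a}=\alpha(b_{a}^{-1})$, then $T_{a}=f_{a}^{-1}$. A trajectory with control $u$ then satisfies $x_{0}=g_{u|n}\alpha^{n}(x_{n})$, so it is bounded if and only if $x_{0}=S_{t}(u)$. Thus $\Lambda_{t}$ is the set of states that can be kept bounded. We ignore the normalization $b_{0}=e$ until Section \ref{S5}.

Let $(\mathbf{e}_{a})$ be the standard basis of $\K_{i}^{U}$. The \emph{weighted letter counts}
\[
\omega_{i}(u)=\sum_{k\geq0}z_{i}^{k}\mathbf{e}_{u_{k}}\in\K_{i}^{U}
\]
have Euclidean norm at most $M:=(1-|z_{1}|)^{-1}$. For finite words we use the corresponding finite sums. By (\ref{tri}),
\begin{equation}
S_{t}(u)_{i}=\sum_{a\in U}\omega_{i}(u)_{a}\,g_{a,i}+\cdots, \label{lin}
\end{equation}
where the omitted term depends only on $u$ and the coordinates $g_{a,i'}$ with $i'<i$. By the Baker--Campbell--Hausdorff formula, the maps $t\mapsto g_{u|n}$ and hence $t\mapsto S_{t}(u)$ are polynomials of degree at most $d$. They are uniformly bounded on the unit ball, so their coefficients are bounded independently of $u$.

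\section{Control sequences with the same initial state\label{S3}}

In this section we describe the fibers of $S_{t}$ for typical $t$ and use them to select a set of control words. Let $\PP$ be the uniform Bernoulli measure on $\mathcal{U}$, let $[w]$ be the cylinder of a word $w$, and let $\mu_{t}$ be the law of $S_{t}$.

The first proposition is the transversality method of \cite{Fal,Sol,JPS}, with an additional conclusion about pairs.

\begin{proposition}
\label{typical}For almost every $t\in G^{N}$ the following holds.
\begin{itemize}
\item[i)] The measure $\mu_{t}$ has a density $\varrho_{t}\in L^{2}(G)$.
\item[ii)] There are $u,u'\in\mathcal{U}$ with $S_{t}(u)=S_{t}(u')$ such that the pairs $(\theta^{n}u,\theta^{n}u')$, $n\geq0$, are dense in $\mathcal{U}^{2}$.
\end{itemize}
\end{proposition}

\begin{proof}
We first show that
\[
\Xi(u,u')=\prod_{i=1}^{r}\|\omega_{i}(u)-\omega_{i}(u')\|^{-d_{i}}
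\]
is $\PP^{2}$-integrable. A common prefix of length $n$ has probability $N^{-n}$ and contributes the factor $J^{-n}$. Since $NJ>1$, it suffices to integrate over $\{u_{0}\neq u_{0}'\}$. If $|z_{i}|<1/2$, the $\ell^{1}$-norm of $\omega_{i}(u)-\omega_{i}(u')$ on this set is at least $2-2|z_{i}|/(1-|z_{i}|)>0$.

If $|z_{i}|\geq1/2$, choose $l$ with $1/4\leq|z_{i}|^{l}<1/2$. Fix $u'$ and all $u_{k}$ with $k\notin l\mathbb{N}_{0}$. By the estimate just used, two choices of $(u_{ln})_{n}$ that first differ at the index $n$ give values of $\omega_{i}(u)$ at distance at least $c4^{-n}$. Hence
\[
\PP^{2}\{\|\omega_{i}(u)-\omega_{i}(u')\|<c4^{-n}/2\}\leq N^{-n}.
\]
As $N>4^{d'}$, the function $\|\omega_{i}(u)-\omega_{i}(u')\|^{-d'}$ is integrable. The numbers $d_{i}$ with $|z_{i}|\geq1/2$ add up to $d'$, so H\"{o}lder's inequality shows that $\Xi$ is integrable.

Let $t$ be uniformly distributed in a large cube $\Omega\subset G^{N}$. Condition on the coordinates of $t$ of index less than $i$. By (\ref{tri}) and (\ref{lin}), the first $i-1$ coordinates of $S_{t}(u)^{-1}S_{t}(u')$ are then fixed, and its $i$-th coordinate has density at most $C\|\omega_{i}(u)-\omega_{i}(u')\|^{-d_{i}}$. Thus $S_{t}(u)^{-1}S_{t}(u')$ has density at most $C\,\Xi(u,u')$.

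Let $\mu_{t,w}$ be the image of $\PP|_{[w]}$ under $S_{t}$, and let $\phi_{s}=1_{B_{s}}/|B_{s}|$. We write $\mu\ast\phi(x)=\int\phi(v^{-1}x)\,d\mu(v)$. The inner product $\langle\mu_{t,w}\ast\phi_{s},\mu_{t,w'}\ast\phi_{s}\rangle$ is the integral over $[w]\times[w']$ of a fixed probability density evaluated at $S_{t}(u)^{-1}S_{t}(u')$. Therefore
\begin{equation}
\int_{\Omega}\langle\mu_{t,w}\ast\phi_{s},\mu_{t,w'}\ast\phi_{s}\rangle\,dt\leq C\int_{[w]\times[w']}\Xi\,d\PP^{2}. \label{second}
\end{equation}
For empty words, Fatou's lemma gives $\liminf_{s\rightarrow0}\|\mu_{t}\ast\phi_{s}\|_{2}<\infty$ for almost every $t$. This proves (i).

Let $\PP_{x}$ be the conditional law of $u$ given $S_{t}(u)=x$, and put
\[
\eta_{t}=\int\PP_{x}\otimes\PP_{x}\ \varrho_{t}(x)^{2}\,dx.
\]
This nonzero measure is carried by the pairs with $S_{t}(u)=S_{t}(u')$. Its value on $[w]\times[w']$ is the inner product of the densities of $\mu_{t,w}$ and $\mu_{t,w'}$. By (\ref{second}) and Fatou's lemma, $\int_{\Omega}\eta_{t}\,dt\leq C\,\Xi\,\PP^{2}$ on products of cylinders, and hence on all Borel sets. The pairs without dense orbit form a $\PP^{2}$-null set. It is therefore $\eta_{t}$-null for almost every $t$, which proves (ii).
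\end{proof}

\medskip
We call $t$ \emph{typical} if it has these two properties. For the rest of this section we fix a typical $t$ and omit it from the notation. Let $\F_{n}$ be the $\sigma$-algebra generated by $S$ and $u|n$. It is also generated by $u|n$ and $S\circ\theta^{n}$. With $\tilde{\omega}_{i}=\omega_{i}-\EE[\omega_{i}|S]$, the independence of $u|n$ and $\theta^{n}u$ gives
\begin{equation}
\omega_{i}-\EE[\omega_{i}|\F_{n}]=z_{i}^{n}\,\tilde{\omega}_{i}\circ\theta^{n}. \label{mart}
\end{equation}
The next result says that the initial state determines only a few linear combinations of the weighted letter counts.

\begin{proposition}
\label{rank}For each $i$, the range of the real conditional covariance matrix $\mathrm{Cov}(\omega_{i}|S)$ is almost surely equal to a fixed $\K_{i}$-linear subspace $\V_{i}\subset\K_{i}^{U}$, and
\[
\dim_{\K_{i}}\V_{i}\geq N-d-1\geq d+1.
\]
\end{proposition}

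\begin{proof}
We omit the index $i$. Let $\V(x)$ be the range of $\mathrm{Cov}(\omega|S=x)$, so that $\tilde{\omega}\in\V(S)$ almost surely. By (\ref{mart}),
\[
z\,\tilde{\omega}\circ\theta=\tilde{\omega}-\EE[\tilde{\omega}|\F_{1}]\in\V(S).
\]
Taking the covariance given $\F_{1}$, we get $z\V(S\circ\theta)\subset\V(S)$. The dimensions of the two sides have the same law, so equality holds. Hence $\V(S)=z^{n}\V(S\circ\theta^{n})$ is independent of $u|n$ for every $n$. It is thus almost surely a constant $\V$. Since $z\V=\V$, this real subspace is $\K$-linear.

Let $\ell$ be a $\K$-linear form that vanishes on $\V$. Then $\ell(\omega)=F(S)$ almost surely for a bounded Borel function $F$. Put $E=\{x\in\Lambda;\ \varrho(x)>0\}$. For every word $w$ of length $n$ we have $T_{w}(E)\subset E$ up to a null set, and
\begin{equation}
F(T_{w}x)=\ell(\omega(w))+z^{n}F(x)\quad\text{for almost every }x\in E. \label{cohom}
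\end{equation}

Take $u,u'$ from Proposition \ref{typical}(ii) and set
\[
\gamma_{n}=\alpha^{-n}(g_{u|n}^{-1}g_{u'|n})=S(\theta^{n}u)\,S(\theta^{n}u')^{-1}.
\]
Then $T_{u|n}(\gamma_{n}x)=T_{u'|n}(x)$ for all $x$. By (\ref{cohom}), each $\gamma=\gamma_{n}$ has the property
\begin{equation}
F(\gamma x)-F(x)\ \text{ is almost everywhere constant on }E_{\gamma}:=E\cap\gamma^{-1}E. \label{const}
\end{equation}
The $\gamma_{n}$ are dense in $\Lambda\Lambda^{-1}$. Translations are continuous in $L^{1}$, so $|E\setminus E_{\gamma}|\rightarrow0$ as $\gamma\rightarrow e$. In particular, $\Lambda\Lambda^{-1}$ is a neighborhood of $e$. For the same reason,
\[
\int_{E_{\gamma}}\int_{E_{\gamma}}|F(\gamma x)-F(x)-F(\gamma y)+F(y)|\,dx\,dy
\]
is continuous in $\gamma$. Thus (\ref{const}) holds for all $\gamma$ near $e$, with a constant $c_{\ell}(\gamma)$ that depends continuously on $\gamma$.

For $\gamma,\gamma'$ near $e$ the set $E_{\gamma'}\cap E_{\gamma\gamma'}$ has positive measure. Evaluating on it gives $c_{\ell}(\gamma\gamma')=c_{\ell}(\gamma)+c_{\ell}(\gamma')$. So $c_{\ell}$ is a continuous local homomorphism, and it agrees near $e$ with an element of $\mathrm{Hom}_{\R}(\g,\K)$. This space has dimension $d$ over $\K$, and $\ell\mapsto c_{\ell}$ is $\K$-linear.

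Suppose that $c_{\ell}=0$. By Fubini's theorem, $F(x)=F(y)$ for almost all $x,y\in E$ with $yx^{-1}$ near $e$. Hence $F$ is almost everywhere constant on $T_{w}(E)$ for a long word $w$. By (\ref{cohom}) it is almost everywhere constant on $E$. Applying (\ref{cohom}) to single letters, we see that $\ell(\mathbf{e}_{a})$ does not depend on $a$. The kernel of $\ell\mapsto c_{\ell}$ therefore has dimension at most one, and the annihilator of $\V$ has dimension at most $d+1$.
\end{proof}

\medskip
Let $B$ be the ball around $e$ of measure $1$. For $W\subset U^{m}$ and $y\in G$ put
\[
W_{y}=\{w\in W;\ g_{w}\in y\,\alpha^{m}(B)\}.
\]
For even $q$, call a tuple $(w^{1},\dots,w^{q})$ of words of length $m$ \emph{$i$-resonant} if
\[
\Big\|\sum_{j=1}^{q}(-1)^{j}\omega_{i}(w^{j})\Big\|\leq(qM+1)|z_{i}|^{m}.
\]
Let $u^{j}\in[w^{j}]$ be arbitrary continuations. The norm of $\sum(-1)^{j}\omega_{i}(u^{j})$ is at most $(2qM+1)|z_{i}|^{m}$ if the tuple is $i$-resonant, and at least $|z_{i}|^{m}$ if it is not.

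We now select words with few resonances. The argument applies the central limit theorem at each scale, as in Hochman \cite{Hoc}. Khalil \cite{Kha} proves a related flattening theorem for measures that do not concentrate near hyperplanes.

\begin{proposition}
\label{blocks}There are an even integer $q>d$ and a constant $C$ such that for arbitrarily large $m$ there is a nonempty set $W\subset U^{m}$ with the following properties. For all $y\in G$ and all $i$,
\begin{align}
\#W_{y}  &  \leq C\,J^{m}\,\#W,\label{mass}\\
\#\{i\text{-resonant tuples in }W_{y}^{q}\}  &  \leq C\,(J^{m}\,\#W)^{q}\,|z_{i}|^{m(d+1/2)}. \label{energy}
\end{align}
\end{proposition}

\begin{proof}
Put $\varepsilon=1/(32(d+1))$. By Proposition \ref{rank} there are $c>0$ and a set $O\subset G$ with $\mu(O)\geq1-\varepsilon$ such that $\mathrm{Cov}(\omega_{i}|S=x)\geq4c$ on $\V_{i}$ for all $x\in O$ and all $i$. We shall choose a large integer $l$, then $q$, both independent of $i$. We then take $m=lL$ with arbitrary $L\geq1$.

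\emph{Step 1: a martingale.} Fix $i$ and write $\zeta=z_{i}^{l}$ and $\kappa=\dim_{\R}\V_{i}\geq d+1$. The variable
\[
X=\EE[\omega_{i}|\F_{l}]-\EE[\omega_{i}|\F_{0}]=\tilde{\omega}_{i}-\zeta\,\tilde{\omega}_{i}\circ\theta^{l}
\]
takes values in $\V_{i}$, has norm at most $2M$, and satisfies $\EE[X|S]=0$. For large $l$ we have $|\zeta|\leq1/2$, and $\mathrm{Cov}(X|S=x)\geq2c$ on $\V_{i}$ for $x\in O$.

Let $u^{1},\dots,u^{q}$ be independent with law $\PP$, and let $\mathcal{G}_{n}$ be the product of the $q$ copies of $\F_{ln}$. Put
\[
Z_{n}=q^{-1/2}\sum_{j=1}^{q}(-1)^{j}X(\theta^{ln}u^{j}).
\]
This variable is $\mathcal{G}_{n+1}$-measurable. Given $\mathcal{G}_{n}$, its summands are independent, bounded and centered. Call $n$ \emph{good} if $S(\theta^{ln}u^{j})\in O$ for at least half of the indices $j$. This event belongs to $\mathcal{G}_{n}$. On it, the conditional covariance of $Z_{n}$ on $\V_{i}$ lies between $c$ and $4M^{2}$.

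Let $\Pi$ be the orthogonal projection onto $\V_{i}$, and define
\[
A_{0}=q^{-1/2}\,\Pi\sum_{j}(-1)^{j}\EE[\omega_{i}|S](u^{j}),\qquad A_{n+1}=\zeta^{-1}(A_{n}+Z_{n}).
\]
Telescoping gives
\begin{equation}
\Big\|q^{-1/2}\,\Pi\sum_{j}(-1)^{j}\omega_{i}(u^{j})-\zeta^{L}A_{L}\Big\|\leq2M\sqrt{q}\,|\zeta|^{L}. \label{tele}
\end{equation}

\emph{Step 2: one scale.} We claim that there is $C_{1}$, independent of $l$, such that for all $q$ sufficiently large in terms of $l$,
\begin{equation}
\EE\big[e^{-\|A_{n+1}\|}\,\big|\,\mathcal{G}_{n}\big]\leq C_{1}e^{-\|A_{n}\|}\cdot
\begin{cases}
|\zeta|^{\kappa} & \text{if }n\text{ is good,}\\
1 & \text{otherwise.}
\end{cases}
\label{step}
\end{equation}
By Hoeffding's inequality, $\EE[e^{2\|Z_{n}\|}|\mathcal{G}_{n}]\leq C_{2}$ with $C_{2}$ independent of $l$ and $q$. So the left side of (\ref{step}) is at most $C_{2}e^{-2\|A_{n}\|}$. This proves (\ref{step}) unless $n$ is good and $e^{-\|A_{n}\|}>|\zeta|^{\kappa}$.

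In that case, first replace $Z_{n}$ by the centered Gaussian vector with the same conditional covariance. Its density on $\V_{i}$ is at most $C_{3}e^{-\|v\|}$, where $C_{3}$ depends only on $c$, $M$ and $N$. The resulting expectation is at most
\[
C_{3}\int_{\V_{i}}e^{-\|A_{n}+v\|/|\zeta|}e^{-\|v\|}\,dv\leq C_{3}|\zeta|^{\kappa}e^{-\|A_{n}\|}\int_{\V_{i}}e^{-\|v\|/2}\,dv.
\]
The test function is bounded by $1$ and has Lipschitz constant $1/|\zeta|$. By Lindeberg's central limit theorem, the error caused by the replacement tends to zero as $q\rightarrow\infty$, uniformly over all laws of the bounded summands. For large $q$ it is less than $|\zeta|^{2\kappa}\leq|\zeta|^{\kappa}e^{-\|A_{n}\|}$. This proves (\ref{step}). We now fix $l$ with $C_{1}|z_{1}|^{l/4}\leq1$, and then we fix $q$.

\emph{Step 3: all scales.} Let $\mathcal{E}\subset\mathcal{U}$ be the event that $S(\theta^{ln}u)\notin O$ for at most $4\varepsilon L$ indices $n<L$. Markov's inequality gives $\PP(\mathcal{E})\geq3/4$. Let $\mathcal{R}$ be the event that all $u^{j}$ lie in $\mathcal{E}$ and that their prefixes of length $m$ form an $i$-resonant tuple.

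On $\mathcal{R}$, at least $(1-8\varepsilon)L$ indices $n<L$ are good, and $\|A_{L}\|$ is bounded independently of $L$ by (\ref{tele}). By (\ref{step}),
\[
e^{-\|A_{n}\|}\,C_{1}^{-n}\,|\zeta|^{-\kappa\,\#\{\text{good indices less than }n\}}
\]
is a supermartingale with initial value at most $1$. Since $\kappa(1-8\varepsilon)\geq d+3/4$, it follows that
\begin{equation}
\PP^{q}(\mathcal{R}\,|\,\mathcal{G}_{0})\leq C\,C_{1}^{L}|\zeta|^{(d+3/4)L}\leq C|z_{i}|^{m(d+1/2)}, \label{small}
\end{equation}
with $C$ independent of $L$.

\emph{Step 4: the words.} Choose $H$ with $\PP\{\varrho(S)\leq H\}\geq3/4$ and put $\mathcal{E}'=\mathcal{E}\cap\{\varrho(S)\leq H\}$. Let
\[
W=\{w\in U^{m};\ \PP(\mathcal{E}'\cap[w])\geq N^{-m}/4\}.
\]
Since $\PP(\mathcal{E}')\geq1/2$, we have $\#W\geq N^{m}/4$. For $w\in W_{y}$, the set $\mathcal{E}'\cap[w]$ is contained in the event
\[
\{S\in y\,\alpha^{m}(B\Lambda),\ \varrho(S)\leq H\}.
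\]
This event belongs to $\F_{0}$ and has probability at most $H|B\Lambda|J^{m}$. This gives (\ref{mass}). By (\ref{small}), the number of $i$-resonant tuples in $W_{y}^{q}$ is at most
\[
(4N^{m})^{q}\,(H|B\Lambda|J^{m})^{q}\,C|z_{i}|^{m(d+1/2)},
\]
which gives (\ref{energy}).
\end{proof}

\section{Continuous densities\label{S4}}

In this section we prove the following proposition. For $W\subset U^{m}$, let $\nu_{t}$ be the law of $S_{t}(u)$ when $u$ is a concatenation of independent words, each uniformly distributed in $W$.

\begin{proposition}
\label{density}For almost every $t\in G^{N}$ there are $m$ and $W\subset U^{m}$ such that $\nu_{t}$ has a continuous density. In particular, $\Lambda_{t}$ has nonempty interior.
\end{proposition}

We estimate an even moment in the state and the parameter together, one scale at a time. \L aba \cite{Lab} uses an iteration of this kind for maximal operators of Cantor measures.

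Fix a typical parameter $t_{0}$ and take $q$ from Proposition \ref{blocks}. Choose a ball $D$ around $e$ that contains $B^{2}\Lambda_{t}$ and $g_{w}(t)B$ for all words $w$ and all $t$ with $\|t-t_{0}\|\leq1$. Take $m$ and $W$ from Proposition \ref{blocks}, with $m$ so large that $\alpha^{m}(D)\subset B$. A further lower bound on $m$ is imposed in Lemma \ref{moment}. The sets $W_{y}$ always refer to $t_{0}$. They are empty for $y\notin D$.

Let $\chi\geq0$ be a smooth function with $\chi(t_{0})>0$. We take its support so small that on it $\|t-t_{0}\|\leq1$ and
\begin{equation}
g_{w}(t)\in g_{w}(t_{0})\,\alpha^{m}(B)\quad\text{for all }w\in W. \label{near}
\end{equation}

The first lemma compares the anisotropic sets $\alpha^{n}(D)$ with Riemannian balls.

\begin{lemma}
\label{volume}For $0<s\leq1$ and $k\geq0$ let $v_{k}=|\{y\in D;\ \alpha^{mk}(y)\in B_{s}\}|$. For every $x\in G$, the set
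\[
P=\{y\in D;\ x\in\alpha^{mk}(y\,\alpha^{m}(D))B_{s}\}
\]
satisfies $|P|\leq Cv_{k}/v_{k+1}$, with $C$ independent of $m,k,s$ and $x$.
\end{lemma}

\begin{proof}
Let $Z=\{v\in D^{3};\ \alpha^{mk}(v)\in xB_{2s}\}$. Divide $D^{3}$ into boundedly many sets whose diameter is at most the radius of $D$. Divide $xB_{2s}$ into boundedly many sets of diameter at most $s$. This divides $Z$ into boundedly many pieces. Two points $v,v'$ of one piece satisfy $v^{-1}v'\in D$ and $\alpha^{mk}(v^{-1}v')\in B_{s}$. Hence $|Z|\leq Cv_{k}$.

For $y\in P$ there is $y'\in D$ with $\alpha^{mk}(y\,\alpha^{m}(y'))\in xB_{s}$. Then $y\,\alpha^{m}(y'y'')\in Z$ for all $y''$ in the set defining $v_{k+1}$. Thus $|Z\cap y\,\alpha^{m}(D^{2})|\geq J^{m}v_{k+1}$. The integral of the left side over all $y\in G$ is $J^{m}|Z|\,|D^{2}|$, so $|P|\,v_{k+1}\leq|Z|\,|D^{2}|$.
\end{proof}

\begin{lemma}
\label{moment}If $m$ is sufficiently large, the following holds. Let $0<\delta<1/(r+1)$, let $R$ be large, and put $s=R^{-1+(r+1)\delta}$. Consider
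\[
\psi(x)=e^{\mathrm{i}\xi(x)}\phi(x/s),
\]
where $\xi\in\g^{\ast}$ satisfies $R/2\leq\|\xi\|\leq2R$, and $\phi$ belongs to a bounded set of $C^{\infty}$ functions supported in $\{\|x\|\leq1\}$. Then
\[
\int\chi(t)\,\|\nu_{t}\ast\psi\|_{q}^{q}\,dt\leq CR^{1/4}s^{dq+d+1/2},
\]
with $C$ independent of $R$, $\xi$ and $\phi$.
\end{lemma}

\begin{proof}
Let $\xi_{i}$ be the restriction of $\xi$ to the $i$-th coordinate space. Fix the largest $i$ with $\|\xi_{i}\|\geq R^{1-i\delta}$, which exists for large $R$. Then
\begin{equation}
\|\xi_{i'}\|\leq R^{-\delta}\|\xi_{i}\|\ \text{ for }i'>i,\qquad s^{-1}\leq R^{-\delta}\|\xi_{i}\|. \label{dominant}
\end{equation}
Put $L_{k}=\|\xi_{i}\|\,|z_{i}|^{mk}$, and let $n_{1}$ be the first $k$ with $L_{k}<R^{\delta}$. Then $|z_{i}|^{mn_{1}}\leq s$. Let $n=\lceil C_{0}(\log R)/m\rceil$, where $C_{0}$ depends only on $\alpha$ and is so large that $n\geq n_{1}$ and $\alpha^{mn}(D)\subset B_{s}$ for large $R$.

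\emph{Step 1: localization.} For $0\leq k\leq n$ define
\[
\Phi_{k}(x,t)=\int\psi(\alpha^{mk}(v)^{-1}x)\,d\nu_{t}(v),\qquad I_{k}=\iint\chi(t)\,|\Phi_{k}(x,t)|^{q}\,dx\,dt.
\]
We have to estimate $I_{0}$. For each $w\in W$, the set of $y$ with $w\in W_{y}$ has measure $J^{m}$. Splitting off the first word therefore gives $\Phi_{k}=\int_{D}\Phi_{k,y}\,dy$, where
\[
\Phi_{k,y}(x,t)=\frac{1}{J^{m}\,\#W}\sum_{w\in W_{y}}\Phi_{k+1}\big(\alpha^{mk}(g_{w}(t))^{-1}x,\,t\big).
\]
Let $t\in\mathrm{supp}\,\chi$. By (\ref{near}) and the choice of $D$, the value $\Phi_{k,y}(x,t)$ vanishes unless $y$ lies in the set $P$ of Lemma \ref{volume}. With $p_{k}=\min\{|D|,Cv_{k}/v_{k+1}\}$, H\"{o}lder's inequality yields
\begin{equation}
I_{k}\leq p_{k}^{q-1}\int_{D}I_{k,y}\,dy,\qquad I_{k,y}:=\iint\chi\,|\Phi_{k,y}|^{q}\,dx\,dt. \label{local}
\end{equation}
By (\ref{mass}), the triangle inequality and left invariance, we always have $I_{k,y}\leq C^{q}I_{k+1}$.

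\emph{Step 2: cancellation.} For $k<n_{1}$ we claim that
\begin{equation}
I_{k,y}\leq C|z_{i}|^{m(d+1/2)}I_{k+1}+O(R^{-\infty}). \label{gain}
\end{equation}
Here $C$ is the constant of Proposition \ref{blocks}, and $O(R^{-\infty})$ denotes a term that decays faster than every power of $R$, uniformly in $k,y,\xi$ and $\phi$.

Expand the $q$-th power as a sum over tuples in $W_{y}^{q}$. By H\"{o}lder's inequality and left invariance, each tuple contributes at most $(J^{m}\,\#W)^{-q}I_{k+1}$ in modulus. By (\ref{energy}), the $i$-resonant tuples give the first term of (\ref{gain}).

Consider a tuple that is not $i$-resonant. In the rest of this step, constants may depend on $m$. The contribution of the tuple is a constant times an average, over continuations $u^{j}\in[w^{j}]$ and over $x$ in a fixed bounded set, of the integrals
\[
\int e^{\mathrm{i}\Theta(t)}\,\Psi(t)\,dt,\qquad\Theta=\sum_{j}(-1)^{j}\xi(Y_{j}),\qquad\Psi=\chi\prod_{j}\phi_{j}(Y_{j}/s).
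\]
Here $Y_{j}(t)=\alpha^{mk}(S_{t}(u^{j}))^{-1}x$, and $\phi_{j}$ is $\phi$ or $\bar{\phi}$. Since the tuple is not $i$-resonant, there is a letter $a$ for which
\[
\Delta=\sum_{j}(-1)^{j}\omega_{i}(u^{j})_{a}\quad\text{satisfies}\quad|\Delta|\geq|z_{i}|^{m}/\sqrt{N}.
\]
Choose $\sigma\in\K_{i}$ with $|\sigma|=1$ and $|\xi_{i}(z_{i}^{mk}\Delta\sigma)|=L_{k}|\Delta|$. Let $\partial$ be the derivative with respect to the coordinate $g_{a,i}$ of $t$ in the direction $\sigma$.

By (\ref{tri}) and (\ref{lin}), the coordinates of $\partial Y_{j}$ of index less than $i$ vanish, and
\[
(\partial Y_{j})_{i}=-z_{i}^{mk}\,\omega_{i}(u^{j})_{a}\,\sigma.
\]
For $l\geq1$ the derivatives $\partial^{l}S_{t}(u^{j})$ lie in $\fa_{i}$ and are uniformly bounded. Hence (\ref{growth}) and the chain rule give
\[
\|\partial^{l}Y_{j}\|\leq C_{l}(\log R)^{d}|z_{i}|^{mk},\qquad l\geq1.
\]
By (\ref{dominant}), the coordinates of index greater than $i$ contribute at most $C(\log R)^{d}R^{-\delta}L_{k}$ to $\partial\Theta$, while the $i$-th coordinate contributes $L_{k}|\Delta|$ in modulus. Using (\ref{dominant}) again, together with $L_{k}\geq R^{\delta}$, we obtain on $\mathrm{supp}\,\chi$
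\[
|\partial\Theta|\geq cL_{k},\qquad|\partial^{l}\Theta|\leq C_{l}L_{k},\qquad|\partial^{l}\Psi|\leq C_{l}(R^{-\delta/2}L_{k})^{l},\qquad l\geq1.
\]
Integrating by parts $l$ times bounds the integral by $C_{l}R^{-l\delta/2}$. This proves (\ref{gain}).

\emph{Step 3: iteration.} Steps 1 and 2 give a constant $C_{\ast}\geq1$, \emph{independent of $m$}, with
\[
I_{0}\leq C_{\ast}^{n}\Big(\frac{v_{0}}{v_{n}}\Big)^{q-1}|z_{i}|^{mn_{1}(d+1/2)}I_{n}+O(R^{-\infty}).
\]
The error terms remain negligible, since $p_{k}\leq|D|$ and there are $O(\log R)$ steps. We have $v_{0}\leq Cs^{d}$, $v_{n}=|D|$, $|z_{i}|^{mn_{1}}\leq s$ and $I_{n}\leq C\|\psi\|_{q}^{q}\leq Cs^{d}$. If $m\geq4C_{0}\log C_{\ast}$, then $C_{\ast}^{n}\leq C_{\ast}R^{1/4}$. The assertion follows.
\end{proof}

\medskip
\begin{proof}[Proof of Proposition \ref{density}]
Fix $m$ as in Lemma \ref{moment}. Let $X_{1},\dots,X_{d}$ be a basis of left invariant vector fields. Since $q>d$, the Sobolev inequality on balls of radius $1/R$ gives
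\[
\|F\|_{\infty}^{q}\leq CR^{d}\Big(\|F\|_{q}^{q}+\sum_{j}\|R^{-1}X_{j}F\|_{q}^{q}\Big)
\]
for smooth $F$, uniformly in $R\geq1$. We have $X_{j}(\nu_{t}\ast\psi)=\nu_{t}\ast X_{j}\psi$. Since $Rs\geq1$, the function $R^{-1}X_{j}\psi$ is again of the form considered in Lemma \ref{moment}. Hence
\begin{equation}
\int\chi(t)\,\|R^{d}\,\nu_{t}\ast\psi\|_{\infty}^{q}\,dt\leq CR^{-1/4}(Rs)^{dq+d+1/2}\leq CR^{-1/8}, \label{sup}
\end{equation}
once $\delta$ is fixed sufficiently small.

Let $\rho$ be a Schwartz function on $\g$ whose Fourier transform is $1$ for $\|\xi\|\leq1$ and $0$ for $\|\xi\|\geq2$. Put $\rho_{R}(x)=R^{d}\rho(Rx)$ and $k_{R}=\rho_{R}-\rho_{R/2}$. Fix a cutoff function $\phi$ that equals $1$ near $0$. Since $Rs$ is a positive power of $R$,
\[
k_{R}(x)=k_{R}(x)\phi(x/s)+O(R^{-\infty})\quad\text{uniformly in }x.
\]
By Fourier inversion, $k_{R}(x)\phi(x/s)$ is an integral of the functions $e^{\mathrm{i}\xi(x)}\phi(x/s)$ over $R/2\leq\|\xi\|\leq2R$, with respect to a measure of total variation at most $CR^{d}$. Minkowski's inequality and (\ref{sup}) give
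\[
\int\chi(t)\,\|\nu_{t}\ast k_{R}\|_{\infty}^{q}\,dt\leq CR^{-1/8}.
\]
Thus $\sum_{j}\|\nu_{t}\ast k_{2^{j}}\|_{\infty}<\infty$ for almost every $t$ with $\chi(t)>0$. For these $t$ the continuous functions $\nu_{t}\ast\rho_{2^{j}}$ converge uniformly. They also converge weakly to $\nu_{t}$, so $\nu_{t}$ has a continuous density.

We have shown that every typical $t_{0}$ has a neighborhood in which the assertion holds almost everywhere. Countably many of these neighborhoods cover the typical parameters, and Proposition \ref{typical} completes the proof.
\end{proof}

\section{The least number of control values\label{S5}}

In this section we pass from a continuous density to a feedback and prove the main theorem. The set $K$ in the next proof plays the role of the recurrent compact sets of Moreira and Yoccoz \cite{MY}.

\begin{proposition}
\label{feedback}Let $f_{0}$ be expanding and $t=(\alpha(b_{a}^{-1}))_{a\in U}$. If $\nu_{t}$ has a continuous density for some $W\subset U^{m}$, then the maps $f_{a}(g)=b_{a}f_{0}(g)$ have a strongly invariant set.
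\end{proposition}

\begin{proof}
Let $\varrho$ be this density. It vanishes outside $\Lambda=\Lambda_{t}$. Fix $x$ with $\varrho(x)>0$ and put
\[
\pi_{n}=(J^{m}\,\#W)^{-n}\sum_{w\in W^{n}}\delta_{T_{w}^{-1}x}.
\]
The measure $\nu_{t}$ is the average of its images under the maps $T_{w}$, $w\in W^{n}$, and $T_{w}^{-1}(x\,\alpha^{mn}(v))=(T_{w}^{-1}x)v$. Hence
\begin{equation}
\int\varrho(yv)\,d\pi_{n}(y)=\varrho(x\,\alpha^{mn}(v))\quad\text{for all }v\in G. \label{refine}
\end{equation}
Integrate over $v\in\Lambda^{-1}\Lambda$. For $y\in\Lambda$ the integral of $\varrho(yv)$ equals $1$. By continuity of $\varrho$ at $x$, we obtain $\pi_{n}(\Lambda)\leq2|\Lambda^{-1}\Lambda|\,\varrho(x)$ for large $n$. On the other hand, (\ref{refine}) with $v=e$ says that $\int_{\Lambda}\varrho\,d\pi_{n}=\varrho(x)$. So some $w\in W^{n}$ satisfies
\[
\varrho(T_{w}^{-1}x)\geq2c,\qquad\text{where }c=\frac{1}{4|\Lambda^{-1}\Lambda|}.
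\]
Since $T_{w}^{-1}$ is the transition map of the control word $w$, every point of the nonempty compact set $K=\{\varrho\geq c\}$ can be steered into $\mathrm{int}\,K$ in positive time.

By compactness, $K$ is a finite union of compact sets $K_{j}$, each of which is steered into $\mathrm{int}\,K$ by one word $w^{j}$ of length $n_{j}\geq1$. Put $K_{j,0}=K_{j}$, and let $K_{j,l+1}$ be the closed $\varepsilon$-neighborhood of $f_{w_{l}^{j}}(K_{j,l})$. For small $\varepsilon>0$ we have $K_{j,n_{j}}\subset K$ for all $j$. Then $Q=\bigcup_{j}\bigcup_{l<n_{j}}K_{j,l}$ is strongly invariant.
\end{proof}

\medskip
We return to the normalization $b_{0}=e$ and to arbitrary automorphisms.

\begin{theorem}
\label{main}Let $f_{0}$ be an automorphism of a connected Lie group $G$ with $d=\dim G^{+}\geq1$. Let $d'$ be the number of eigenvalues of $(Df_{0})_{e}$ with $1<|\lambda|\leq2$, counted with multiplicity, and assume
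\[
N>\max\{2^{h},\ 2d+1,\ 4^{d'}\}.
\]
\begin{itemize}
\item[i)] If $f_{0}$ is expanding, the tuples $(b_{a})_{a\neq0}\in G^{N-1}$ for which $\Sigma$ has a strongly invariant set form an open set of full measure.
\item[ii)] If $(Df_{0})_{e}|_{\g^{0}}$ is diagonalizable over $\mathbb{C}$, then for all $(b_{a})_{a\neq0}$ in an open subset of full measure of $(G^{+})^{N-1}$, the system $\Sigma$ has a compact controlled invariant set with nonempty interior in $G$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Strong invariance persists under small perturbations, so the set is open. Let $\mathcal{B}\subset G^{N-1}$ be its closed complement. By Propositions \ref{density} and \ref{feedback}, the tuples in $G^{N}$, with $b_{0}$ arbitrary, that have no strongly invariant set form a null set $\mathcal{B}'$.

Conjugating all maps by the left translation by $c\in G$ replaces $b_{a}$ by $c^{-1}b_{a}f_{0}(c)$. Hence the map
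\[
(c,(b_{a})_{a\neq0})\longmapsto\big(c^{-1}f_{0}(c),\ (c^{-1}b_{a}f_{0}(c))_{a\neq0}\big)
\]
sends $G\times\mathcal{B}$ into $\mathcal{B}'$. For $c$ near $e$ it is a local diffeomorphism, since $1$ is not an eigenvalue of $(Df_{0})_{e}$. Thus $\mathcal{B}$ is a null set.

(ii) Apply (i) to the Lie group $G^{+}$, and let $Q^{+}\subset G^{+}$ be strongly invariant. By assumption, $\g^{0}\oplus\g^{-}$ has a norm whose closed unit ball $P$ satisfies $(Df_{0})_{e}P\subset P$. Put $Q=Q^{+}\exp(P)$. The identity $f_{a}(xy)=f_{a}(x)f_{0}(y)$ shows that this compact set is controlled invariant. The map $(x,Y)\mapsto x\exp Y$ from $G^{+}\times(\g^{0}\oplus\g^{-})$ to $G$ is a local diffeomorphism at every point $(x,0)$. Hence $Q$ has nonempty interior.
\end{proof}

\medskip
Together with Proposition \ref{necessary}, this determines how many control values are needed when the translations may be chosen freely in $G$.

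\begin{corollary}
\label{least}Assume that $d\geq1$ and $2^{h}\geq\max\{2d+1,4^{d'}\}$.
\begin{itemize}
\item[i)] If $f_{0}$ is expanding, the least $N$ for which some choice of translations has a strongly invariant set is $\lfloor2^{h}\rfloor+1$.
\item[ii)] Suppose that $G^{-}$ is closed, $(Df_{0})_{e}|_{\g^{0}}$ is diagonalizable over $\mathbb{C}$, and $2^{h}$ is not an integer. Then the least $N$ for which some choice of translations has an admissible pair $(K,Q)$, with $Q$ compact and $K$ of positive Haar measure, is $\lceil2^{h}\rceil$.
\end{itemize}
\end{corollary}

For $G=\R^{d}$ we obtain the announced case of the conjecture in \cite[Section 1]{FF}.

\begin{corollary}
Let $T\in GL(d,\R)$ have spectral radius less than $1/2$, and let $N|\det T|>1$. If $d\leq2$, assume also that $N\geq2d+2$. Then the attractor of the maps $x\mapsto Tx+g_{a}$, $a=1,\dots,N$, has nonempty interior for almost all $(g_{1},\dots,g_{N})\in\R^{dN}$.
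\end{corollary}

\begin{proof}
Here $d'=0$ and $N>2^{h}>2^{d}$. Since $2^{d}>2d+1$ for $d\geq3$, condition (\ref{H}) holds. Apply Proposition \ref{density} with $\alpha=T$.
\end{proof}

\begin{example}
Let $f_{0}$ be the dilation of the Heisenberg group with eigenvalues $\lambda,\lambda,\lambda^{2}$, where $\lambda>2$. Then $d=3$, $d'=0$ and $2^{h}=\lambda^{4}$. For $\lambda=2.1$ we have $\lambda^{4}=19.4481$. Almost every system with $20$ control values has a strongly invariant set. No system with $19$ control values can keep a set of positive measure bounded.

The same group and automorphism occur as the unstable part of conjugation by $\mathrm{diag}(\lambda,1,\lambda^{-1})$ on $SL(3,\R)$. There $G^{-}$ is closed and $(Df_{0})_{e}$ is the identity on $\g^{0}$. For $\lambda=2.1$, the least number in Corollary \ref{least}(ii) is again $20$.
\end{example}

The last example shows that $N>2^{h}$ alone is not sufficient when there are weakly unstable eigenvalues. It uses the coincidence behind the golden gaskets of Broomhead, Montaldi and Sidorov \cite{BMS}.

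\begin{example}
\label{golden}Let $\tau=(1+\sqrt{5})/2$ and $f_{0}(x)=\tau x$ on $\R^{d}$, where $d\geq6$ is even. Then $d'=d$, and $N=\tau^{d}+\tau^{-d}$ is an integer with
\[
N>\max\{2^{h},\ 2d+1,\ \tau^{d'}\}.
\]
Since $\tau^{2}=\tau+1$, the control words $(a,a',a')$ and $(a',a,a)$ have the same transition map $x\mapsto\tau^{3}x+\tau^{2}(b_{a}+b_{a'})$, whatever the translations are. So there are at most $N^{3}-\binom{N}{2}$ transition maps of length three. The compact set $\Lambda$ of states that can be kept bounded therefore satisfies
\[
\tau^{3d}|\Lambda|\leq\Big(N^{3}-\binom{N}{2}\Big)|\Lambda|.
\]
But $\tau^{3d}\geq N^{3}-3N^{2}\tau^{-d}>N^{3}-\binom{N}{2}$, because $3N\tau^{-d}<4<(N-1)/2$. Hence $|\Lambda|=0$ for every choice of the translations. The best possible base in place of $4$ in Theorem \ref{main} thus lies between $\tau$ and $4$.
\end{example}

\end{document}
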